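\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\Gamma}
\newcommand{\R}{\mathcal R}
\newcommand{\B}{\mathbb B}
\newcommand{\Bfin}{\B_\infty^{\mathrm{fin}}}
\newcommand{\Barb}{\B_\infty^{\mathrm{arb}}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}

\title{The Price of Transitivity in AGM Belief Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
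\maketitle

\begin{abstract}
Falakh, Rudolph, and Sauerwald represent every AGM revision operator of a Tarskian logic by preference relations that need not be transitive. They also show that total preorders can be used exactly when the operator is acyclic. We determine what this strengthening costs in the logics given by a finite constraint language with constants over a finite domain.

If all binary polymorphisms of the language are projections, the preferences can be read off the operator. In every other case, including Horn logic, three lower bounds hold. Over finite signatures, there is an acyclic operator all of whose representing preorders are PSPACE-hard, although it runs in polynomial time with a satisfiability oracle, and hence in polynomial time for Horn logic. Over a countable signature with finite bases, an equally efficient acyclic operator has no representing preorder under which bases can be compared computably. With arbitrary bases, ZF with dependent choice, if consistent, does not prove the preorder representation theorem. We give matching upper bounds for the first two results.

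Finally, we show that the absence of critical loops, which characterizes the logics where all AGM operators admit preorders, is coNP-complete to decide for explicitly listed finite base logics.
\end{abstract}

\section{Introduction}

An agent who revises her beliefs can be described by what she does or by what she finds plausible. The first description is an operator $\circ$ that maps prior beliefs $\K$ and new information $\G$ to revised beliefs $\K\circ\G$. The second is a relation $\preceq_\K$ on interpretations. The two agree if
\[
\Mod{\K\circ\G}=\min(\Mod{\G},\preceq_\K),
\]
where $\Mod{\cdot}$ denotes the set of models. For finite propositional logic, Katsuno and Mendelzon (K\&M)~\cite{KM} proved that the postulates of Alchourr\'on, G\"ardenfors, and Makinson (AGM)~\cite{AGM} correspond to total preorders. Their proof is also an efficient algorithm: to compare two interpretations, revise by a formula having just these two models.

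In weaker logics, an AGM operator may have no representing preorder. Delgrande and Peppas~\cite{DP} restored the correspondence for Horn logic by adding the postulate (Acyc), and Delgrande, Peppas, and Woltran~\cite{DPW} extended this to a wide class of finite logics. Falakh, Rudolph, and Sauerwald (FRS)~\cite{FRS} treated all Tarskian logics. They represent every AGM operator by a canonical relation that may fail to be transitive. They prove that a total preorder is available exactly under (Acyc), and that it is available for all AGM operators exactly when the logic has no \emph{critical loop}.

FRS name three respects in which one might hope for more. They propose to look for representation theorems that account for complexity and computability. They expect that the axiom of choice can be dropped or weakened for most concrete logics. They also regard their loop criterion as rather technical. We prove limits in all three directions. For Horn logic, our results are the following.

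\begin{itemize}
\item \textbf{Complexity.} There is a polynomial-time operator satisfying the AGM postulates and (Acyc) such that \emph{every} representing total preorder is PSPACE-hard. Unconditionally, a deterministic procedure that extracts preorders from operators needs $2^{\Omega(n)}$ revisions for a single comparison, for infinitely many numbers $n$ of atoms (Section~\ref{sec:finite}). The canonical relation of FRS needs one revision.
\item \textbf{Computability.} With countably many atoms and finite bases, there is such a polynomial-time operator for which no representing total preorder allows the plausibility of bases to be compared computably (Section~\ref{sec:comp}).
\item \textbf{Choice.} With countably many atoms and arbitrary bases, there is an explicit operator satisfying these postulates that has no Borel representing preorder. If ZF is consistent, then ZF with dependent choice (DC) does not prove that it has any representing preorder (Section~\ref{sec:choice}).
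\end{itemize}

Thus there is a reason to give up transitivity even for operators that do have a transitive representation.

These results are one side of a dichotomy for all logics given by a finite constraint language with constants over a finite domain. If the language has a binary polymorphism other than a projection, all three lower bounds hold, with running times measured relative to a satisfiability oracle. Otherwise K\&M's method applies and none of the three obstacles arises (Section~\ref{sec:read}).

Section~\ref{sec:loop} turns to critical loops. We show that their absence does not make preorders easy to compute. We then prove that their absence is coNP-complete to recognize, even if all bases of the logic are listed with their models.

We work in ZFC unless a weaker theory is named.

\section{Preliminaries}

\subsection{Base Logics and Postulates}

We use the framework of~\cite{FRS}. A \emph{base logic} has a set $\Omega$ of interpretations, also called worlds, and a family of \emph{bases}. Each base $\G$ has a set of models $\Mod{\G}\subseteq\Omega$ and is \emph{consistent} if this set is non-empty. There is an operation on bases, which we write as $\cup$, with $\Mod{\G\cup\Delta}=\Mod{\G}\cap\Mod{\Delta}$. Entailment $\models$ and equivalence $\equiv$ are inclusion and equality of model sets.

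An \emph{AGM operator} is a binary operation $\circ$ on bases with the following properties.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(G1)] $\K\circ\G\models\G$.
\item[(G2)] If $\K\cup\G$ is consistent, then $\K\circ\G\equiv\K\cup\G$.
\item[(G3)] If $\G$ is consistent, then so is $\K\circ\G$.
\item[(G4)] If $\K\equiv\K'$ and $\G\equiv\G'$, then $\K\circ\G\equiv\K'\circ\G'$.
\item[(G5)] $(\K\circ\G)\cup\Delta\models\K\circ(\G\cup\Delta)$.
\item[(G6)] If $(\K\circ\G)\cup\Delta$ is consistent, then $\K\circ(\G\cup\Delta)\models(\K\circ\G)\cup\Delta$.
\end{itemize}
It is \emph{acyclic} if it also satisfies the following, with indices modulo $m+1$.
\begin{itemize}
\item[(Acyc)] If $\G_i\cup(\K\circ\G_{i+1})$ is consistent for all $0\le i\le m$, then $\G_0\cup(\K\circ\G_m)$ is consistent.
\end{itemize}
Postulates (G4)--(G6) yield a restriction rule. If $\Delta\models\G$ and $\Delta$ has a model in common with $\K\circ\G$, then
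\begin{equation}\label{eq:restrict}
\Mod{\K\circ\Delta}=\Mod{\K\circ\G}\cap\Mod{\Delta}.
\end{equation}

\subsection{Representations}

For a relation $\preceq$ on $\Omega$ and $X\subseteq\Omega$, let $\min(X,\preceq)$ be the set of $\omega\in X$ with $\omega\preceq\omega'$ for \emph{all} $\omega'\in X$. We write $\prec$ for the strict part of $\preceq$. The relation \emph{represents $\circ$ at $\K$} if $\Mod{\K\circ\G}=\min(\Mod{\G},\preceq)$ for every base $\G$.

A \emph{preorder representation} of $\circ$ assigns to each $\K$ a total preorder $\preceq_\K$ that represents $\circ$ at $\K$. It is \emph{faithful} if equivalent bases receive the same preorder and the models of each consistent $\K$ form the lowest class of $\preceq_\K$. Our lower bounds concern a single $\K$ and do not assume faithfulness.

\begin{definition}[critical loop \cite{FRS}]\label{def:loop}
Let $m\ge3$ and take indices modulo $m$. Bases $\Delta_0,\dots,\Delta_{m-1}$, with $U=\bigcup_i\Mod{\Delta_i}$, form a \emph{critical loop} if there are a base $\K$ and consistent bases $\G_0,\dots,\G_{m-1}$ such that
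\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(1)] $\K$ has no model in $U$;
\item[(2)] the sets $\Mod{\G_i}$ are pairwise disjoint, and $\Mod{\G_i}\cup\Mod{\G_{i+1}}\subseteq\Mod{\Delta_i}$;
\item[(3)] each base sharing models with at least three of the $\G_i$ is entailed by a consistent base that has no model in $U$.
\end{enumerate}
A base logic without a critical loop is \emph{loop-free}.
\end{definition}

\begin{theorem}[{FRS \cite[Sections 5, 9, and 10]{FRS}}]\label{thm:frs}
The following hold in every base logic.
\begin{enumerate}
\item[(a)] For an AGM operator $\circ$, write $\omega\sqsubseteq_\K\omega'$ if $\omega'\models\K\circ\G$ implies $\omega\models\K\circ\G$ for every $\G$ satisfied by both worlds. If some base is satisfied by all worlds, then $\sqsubseteq_\K$ is total and represents $\circ$ at $\K$.
\item[(b)] An AGM operator has a faithful preorder representation if and only if it is acyclic.
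\item[(c)] All AGM operators have faithful preorder representations if and only if the logic is loop-free.
\end{enumerate}
\end{theorem}

With finite bases over an infinite signature, worlds are not finite objects, so algorithms should compare bases instead. Let the total preorder $\preceq$ represent an AGM operator $\circ$ at $\K$. For consistent $\G$, all models of $\K\circ\G$ lie in one class of $\preceq$. We write $\G\preceq\Delta$ if the class obtained from $\G$ is at most the class obtained from $\Delta$. This is the \emph{comparison of bases} induced by $\preceq$.

\subsection{Constraint Logics}

Throughout, $D$ is a finite set with at least two elements, and $\R$ is a finite set of relations on $D$ containing every singleton $\{\alpha\}$ with $\alpha\in D$. A \emph{sentence} is a primitive positive formula over $\R$. That is, it is a conjunction of equalities and atoms $R(z_1,\dots,z_r)$ with $R\in\R$, in which auxiliary variables may be existentially quantified. In particular, the \emph{literals} $x_i=\alpha$ are sentences. We consider three kinds of base logic, all with set union as $\cup$.
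\begin{itemize}\setlength{\itemsep}{0pt}
\item $\B_n$ has free variables $x_1,\dots,x_n$, worlds $D^n$, and finite sets of sentences as bases.
\item $\Bfin$ has free variables $x_1,x_2,\dots$, worlds $D^{\mathbb N}$, and finite sets of sentences as bases.
\item $\Barb$ is like $\Bfin$, but all sets of sentences are bases.
\end{itemize}
Algorithms receive $n$ and the indices of free variables in unary. We call an operator, or a family of operators for the logics $\B_n$, \emph{efficient} if one polynomial-time algorithm computes it with an oracle for the consistency of finite bases.

A \emph{binary polymorphism} of $\R$ is a map $f\colon D^2\to D$ under whose coordinatewise application every relation in $\R$ is closed. The model set of every base is then closed under $f$ as well, since $f$ can also be applied to the values of the auxiliary variables. As $\R$ contains the singletons, $f(\alpha,\alpha)=\alpha$.

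\begin{definition}[2-projective]
The language $\R$ is \emph{2-projective} if its only binary polymorphisms are the two projections.
\end{definition}

\begin{example}\label{ex:horn}
On $D=\{0,1\}$, the idempotent binary operations are the projections, $\wedge$, and $\vee$. So the languages that are not 2-projective are exactly the Horn and the dual Horn languages. The singletons together with the relation $x\wedge y\to z$ give Horn logic. Here consistency is decidable in polynomial time, so efficient means polynomial-time. The operators we construct only test consistency, form unions, and add literals. They therefore apply unchanged to ordinary sets of Horn clauses.

Krom logic (2-CNF), affine logic, and full propositional logic can express $x\ne y$ and are 2-projective.
\end{example}

\section{Preferences That Can Be Read Off an Operator}\label{sec:read}

We begin with the positive results. They use K\&M's encoding together with the indicator construction from constraint satisfaction~\cite{JCG}.

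\begin{lemma}[hull]\label{lem:hull}
From $\omega,\omega'\in D^n$ one can compute in polynomial time a base $\hull(\omega,\omega')$ that is satisfied by both worlds and entails every base satisfied by both. If $\R$ is 2-projective, it has no further models in $D^n$.
\end{lemma}
\begin{proof}
Take an auxiliary variable $y_{\alpha\beta}$ for each $(\alpha,\beta)\in D^2$. For each $R\in\R$ of arity $r$ and all $a,b\in R$, include the atom $R(y_{a_1b_1},\dots,y_{a_rb_r})$. These atoms say that $(\alpha,\beta)\mapsto y_{\alpha\beta}$ is a polymorphism. Add the equalities $x_i=y_{\omega_i\omega'_i}$. The models are the worlds $f(\omega,\omega')$ for binary polymorphisms $f$, which gives all the claims.
\end{proof}

The canonical relation of FRS is inexpensive for every language $\R$.

\begin{proposition}\label{prop:canonical}
Let $\circ$ be an AGM operator for $\B_n$ and let $H=\hull(\omega,\omega')$. Then $\omega\sqsubseteq_\K\omega'$ if and only if $\omega'\models\K\circ H$ implies $\omega\models\K\circ H$.
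\end{proposition}
\begin{proof}
One direction is the definition. For the other, suppose that both worlds satisfy $\G$ and that $\K\circ\G$ is satisfied by $\omega'$ but not by $\omega$. By~\eqref{eq:restrict}, the same is true of $\K\circ H$.
\end{proof}

\begin{theorem}\label{thm:easy}
Let $\R$ be 2-projective and let $\circ$ be an acyclic AGM operator.
\begin{enumerate}
\item[(a)] For $\B_n$ and $\Barb$, it is provable in ZF that $\circ$ has exactly one preorder representation. Each comparison of two worlds is determined by one revision.
\item[(b)] For $\Bfin$, all preorder representations induce the same comparison of bases. It can be computed using three revisions.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $H(\omega,\omega')$ be the hull of the two worlds or, in $\Barb$, the union of the hulls of their prefixes of each finite length. Its models are exactly $\omega$ and $\omega'$. Any preorder representation must therefore satisfy
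\[
\omega\preceq_\K\omega'\quad\Longleftrightarrow\quad\omega\models\K\circ H(\omega,\omega').
\]
Take this as a definition. The relation is total by (G1), (G3), and (G4). If $\omega\models\K\circ\G$ and $\omega'\models\G$, then~\eqref{eq:restrict} shows that $\omega\preceq_\K\omega'$, and that $\omega'\preceq_\K\omega$ holds just when $\omega'\models\K\circ\G$. With (G1) and (G3), it follows that $\preceq_\K$ represents $\circ$ at $\K$.

Suppose that $\omega_0\preceq_\K\omega_1\preceq_\K\omega_2$ but $\omega_2\prec_\K\omega_0$. Then the three worlds are distinct. The bases $\G_i=H(\omega_i,\omega_{i+1})$, with indices modulo $3$, satisfy the premise of (Acyc). Its conclusion fails, since the only model of $\K\circ\G_2$ is $\omega_2$. Hence $\preceq_\K$ is transitive.

(b) Given consistent $\G$ and $\Delta$, compute $\K\circ\G$ and $\K\circ\Delta$. Let their free variables be among $x_1,\dots,x_n$, and choose respective satisfying assignments $\sigma,\tau\in D^n$. The models of $\hull(\sigma,\tau)$ are the extensions of $\sigma$, which satisfy $\K\circ\G$, and the extensions of $\tau$, which satisfy $\K\circ\Delta$. So $\G\preceq_\K\Delta$ if and only if some model of $\K\circ\hull(\sigma,\tau)$ extends $\sigma$.
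\end{proof}

\section{Encoding Orientations of the Cube by Operators}\label{sec:cube}

We now show that, if $\R$ is not 2-projective, any acyclic orientation of a hypercube can be built into an acyclic AGM operator. Each revision will depend on at most one edge, while a representing preorder has to respect all directed paths.

\subsection{From Partial Preorders to Operators}

The following routine lemma lets us verify the postulates without exhibiting a total preorder. This will matter in Section~\ref{sec:choice}.

\begin{lemma}[least models; ZF]\label{lem:least}
Let $\le$ be a preorder, not necessarily total, on the worlds of a base logic. Let $c$ map bases to bases so that $\Mod{c(\G)}=\min(\Mod{\G},\le)$, and assume that $c(\G)$ is consistent whenever $\G$ is. Then
\[
\K\circ\G=\begin{cases}\K\cup\G&\text{if $\K\cup\G$ is consistent,}\\ c(\G)&\text{otherwise}\end{cases}
\]
defines an acyclic AGM operator.
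\end{lemma}
\begin{proof}
Postulates (G1)--(G4) are immediate. Put $\omega\le_\K\omega'$ if $\omega\models\K$, or if $\omega'\not\models\K$ and $\omega\le\omega'$. This is a preorder, and $\Mod{\K\circ\G}=\min(\Mod{\G},\le_\K)$.

A least model $\omega$ of $\G$ that satisfies $\Delta$ is a least model of $\G\cup\Delta$, which gives (G5). If such an $\omega$ exists, then every least model $\eta$ of $\G\cup\Delta$ has $\eta\le_\K\omega$ and so is a least model of $\G$. This gives (G6).

For (Acyc), choose a model $\omega_i$ of $\G_i\cup(\K\circ\G_{i+1})$ for each $i$. Then $\omega_i\le_\K\omega_{i+1}$ for all $i$, so these worlds are all equivalent. As $\omega_{m-1}$ is a least model of $\G_m$, so is $\omega_m$. Moreover, $\omega_m$ satisfies $\G_0$.
\end{proof}

In all applications we set $c(\G)=\G$ for inconsistent $\G$.

\subsection{From Orientations to Operators}

Suppose that $f$ is a binary polymorphism of $\R$ other than a projection. Choose $\alpha,\beta,\gamma,\delta\in D$ with $f(\alpha,\beta)\ne\alpha$ and $f(\gamma,\delta)\ne\delta$, and put
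\[
\zero=(\alpha,\gamma,\beta,\delta),\qquad \one=(\beta,\delta,\alpha,\gamma).
\]
These tuples differ, because $f$ is idempotent. We call them \emph{clean} and all other elements of $D^4$ \emph{dirty}. The first two coordinates show that $f(\zero,\one)$ is dirty, and the last two show that $f(\one,\zero)$ is dirty.

We group the variables into consecutive \emph{blocks} of four, indexed by $I=\{1,\dots,m\}$ with $m\ge2$ or by $I=\mathbb N=\{1,2,\dots\}$. For $u\in\{0,1\}^I$, let $\hat u$ be the world that spells $u$ with clean blocks. Such worlds are also called \emph{clean}. Let $\K_0$ be the set of literals stating that blocks $1$ and $2$ both equal $f(\zero,\one)$.

\begin{example}[continuation of Example~\ref{ex:horn}]
For Horn logic we may take $f=\wedge$, $\zero=1001$, and $\one=0110$. If a Horn base has two clean models that differ in two blocks, then it also has a model in which both of these blocks equal $0000$.
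\end{example}

The \emph{cube} on $I$ has vertex set $\{0,1\}^I$, and two vertices are neighbours if they differ in exactly one position. An orientation $\to$ of its edges is \emph{acyclic} if it has no directed cycle.

\begin{lemma}[cube lemma; ZF]\label{lem:cube}
Suppose that $\R$ is not 2-projective. Every acyclic orientation $\to$ of the cube on $I$ determines an acyclic AGM operator $\circ$, for $\B_{4m}$ if $I$ is finite and for $\Barb$ otherwise, with the following properties.
\begin{enumerate}
\item[(a)] If a total preorder $\preceq$ represents $\circ$ at $\K_0$ and $u\to v$, then $\hat u\prec\hat v$.
\item[(b)] For finite $I$, a fixed polynomial-time algorithm computes $\K\circ\G$ from consistency tests and the direction of at most one edge.
\end{enumerate}
\end{lemma}
\begin{proof}
We define a preorder $\le$ with three tiers, each strictly below the next. Fix a linear order on $D^4$.
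\begin{itemize}
\item \emph{Tier 1} contains the worlds with at least two dirty blocks. A world \emph{matches} $(j,i,d,d')$, where $i<j$ and $d,d'$ are dirty, if its block $i$ is $d$ and its block $j$ is $d'$. These tuples are well-ordered lexicographically. Worlds are compared by the least tuple they match.
\item \emph{Tier 2} contains the clean worlds. We put $\hat u\le\hat v$ if a directed path, possibly of length zero, leads from $u$ to $v$.
\item \emph{Tier 3} contains the worlds with exactly one dirty block. They are compared lexicographically by the position and the value of that block.
\end{itemize}
Let $\G$ be consistent. We obtain $c(\G)$ by adding literals to $\G$.

If $\G$ has a model in tier 1, we add the literals describing the least tuple matched by a model of $\G$. If all its models are in tier 3, we add the literals describing the least position and value of a dirty block in a model of $\G$.

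In the remaining case, $\G$ has a clean model and no model in tier 1. If two clean models differed in two blocks, applying $f$ to them would give a model in tier 1. So the clean models correspond to pairwise neighbouring vertices. The cube has no triangles, so either there is a single clean model $\hat u$, or there are exactly two, $\hat u$ and $\hat v$, with $u\to v$. We add the literals describing $\hat u$.

In each case $\Mod{c(\G)}=\min(\Mod{\G},\le)\ne\emptyset$, so Lemma~\ref{lem:least} provides the operator.

(a) Let $\G$ be the set of literals fixing all blocks on which $\hat u$ and $\hat v$ agree. It has no model in tier 1 and is therefore inconsistent with $\K_0$. Hence $\Mod{\K_0\circ\G}=\{\hat u\}$. Since $\hat v\models\G$ and $\preceq$ is transitive, we get $\hat u\prec\hat v$.

(b) The tuples used in tiers 1 and 3 can be examined with $O(m^2)$ consistency tests. It remains to find the clean models of a consistent $\G$ with no model in tier 1. Find some model $\omega$ by fixing the variables one at a time. It has at most one dirty block. By the same application of $f$, a clean model differs from $\omega$ in at most one of the blocks that are clean in $\omega$. This leaves at most $2(m+1)$ candidates to test. The orientation is consulted only if two of them are models.
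\end{proof}

\section{First Obstacle: Complexity}\label{sec:finite}

We can now state our main result for finite signatures.

\begin{theorem}\label{thm:pspace}
Suppose that $\R$ is not 2-projective. There is an efficient family of acyclic AGM operators $\circ_n$ for $\B_n$ with the following property. For every choice of total preorders $\preceq^n$ representing $\circ_n$ at $\K_0$, where $n\ge8$, it is PSPACE-hard under polynomial-time many-one reductions to decide, given $n$ and $\omega,\omega'\in D^n$, whether $\omega\preceq^n\omega'$.
\end{theorem}

It would not suffice to make reachability in the cube hard, since a preorder may order unrelated vertices as it likes. We need two vertices that are always joined by a directed path, such that it is hard to tell in which direction the path runs.

\subsection{From Computations to Orientations}

Let $Z_k$ be the set of words in $\{0,1\}^k$ with an even number of ones. A partial function $s\colon Z_k\rightharpoonup Z_k$ is \emph{terminating} if its graph has no directed cycle. For $u\in Z_k$, put $\iota(u)=(10,u,u)\in\{0,1\}^{2k+2}$.

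\begin{lemma}[simulation]\label{lem:sim}
Every terminating $s\colon Z_k\rightharpoonup Z_k$ determines an acyclic orientation of the cube $\{0,1\}^{2k+2}$ with a directed path from $\iota(u)$ to $\iota(s(u))$ whenever $s(u)$ is defined. A fixed polynomial-time algorithm finds the direction of any edge with at most one evaluation of $s$.
\end{lemma}
\begin{proof}
Let $h(u)$ be the number of times $s$ can be applied starting from $u$, and let $\dist$ be Hamming distance. Write vertices as $(\phi,u,v)$, with a \emph{phase} $\phi\in\{0,1\}^2$ and $u,v\in\{0,1\}^k$. The following vertices are \emph{active} and have the indicated ranks.
\[
\begin{array}{cll}
\toprule
\phi&\text{active if}&\text{rank}\\ \midrule
11& v\in Z_k&(-h(v),\,0,\,-\dist(u,v))\\
10& u=v\in Z_k&(-h(v),\,1,\,0)\\
00& u\in\operatorname{dom}s&(-h(u),\,2,\,-\dist(v,s(u)))\\
01& u\in\operatorname{dom}s\text{ and }v=s(u)&(-h(u),\,3,\,0)\\
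\bottomrule
\end{array}
\]
An inactive vertex with $j$ ones has rank $(1,0,j)$. We order ranks lexicographically and direct each edge towards the larger rank. We must check that neighbours have different ranks and that these can be compared without knowing $h$.

This is clear if one of the neighbours is inactive. For active neighbours of the same phase, note that distinct words of $Z_k$ differ in at least two positions. So either the phase is $11$ and they share $v$, or it is $00$ and they share $u$. In both cases their ranks differ exactly in the last component.

Active neighbours of different phases share $u$ and $v$. As $h(s(u))=h(u)-1$, the table shows that the edge follows the cyclic order $11\to10\to00\to01\to11$ of phases.

Hence the orientation is well defined and acyclic. To direct an edge, we need only evaluate $s$ at those $u$-components of its ends that lie in $Z_k$. If both do, they are equal.

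Finally, changing one bit at a time gives the directed path
\begin{align*}
(10,u,u)&\to(00,u,u)\to\dots\to(00,u,s(u))\to(01,u,s(u))\\
&\to(11,u,s(u))\to\dots\to(11,s(u),s(u))\to(10,s(u),s(u)).\qedhere
\end{align*}
\end{proof}

Lemmas~\ref{lem:cube} and~\ref{lem:sim} turn $s$ into an acyclic AGM operator $\circ_s$ for $\B_{8k+8}$. Each revision evaluates $s$ at most once. Write $\omega_u$ for the clean world that spells $\iota(u)$. Every total preorder representing $\circ_s$ at $\K_0$ satisfies
\begin{equation}\label{eq:step}
\omega_u\prec\omega_{s(u)}\qquad\text{for all }u\in\operatorname{dom}s.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Let $M$ be a deterministic polynomial-space machine that decides a PSPACE-complete language $L$, answering $1$ on members and $0$ otherwise. Choose a polynomial $p$ such that the configurations for an input $w$ are coded by $p(|w|)$ bits and the run on $w$ has fewer than $2^{p(|w|)}$ steps. Let $C_w$ be the initial configuration.

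A \emph{node} is a tuple $(w,\sigma,t,C)$, where $\sigma$ is a bit, $t$ is a counter of $p(|w|)$ bits, and $C$ is a configuration code. We encode nodes so that the length of the code depends only on $|w|$ and is polynomial in it. Using padding and a parity bit, we regard all nodes that fit as elements of $Z_k$. Define
\[
s_k(w,\sigma,t,C)=\begin{cases}
(w,\sigma,t+1,C')&\text{if $C$ has successor $C'$ and $t+1<2^{p(|w|)}$,}\\
(w,1-\sigma,0,C_w)&\text{if $C$ is halting with answer $\sigma$,}
\end{cases}
\]
and leave $s_k$ undefined everywhere else. We call a step of the second kind a \emph{restart}.

The function $s_k$ is terminating. Indeed, because of the counter, a cycle would contain a restart. Because of the bit $\sigma$, it would then pass through both $(w,0,0,C_w)$ and $(w,1,0,C_w)$ for some $w$, and it would continue from each of them to a restart. So $M$ would answer both $0$ and $1$ on $w$.

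Let $\circ_{8k+8}$ be $\circ_{s_k}$ for $k\ge1$. For all other $n$, use Lemma~\ref{lem:least} with all worlds tied and $c(\G)=\G$. This family is efficient.

Given $w$, take $k$ polynomially large so that the nodes for $w$ fit. Put $a=(w,1,0,C_w)$ and $b=(w,0,0,C_w)$. If $w\in L$, iterating $s_k$ leads from $a$ to $b$, and otherwise it leads from $b$ to $a$. By~\eqref{eq:step}, $w\in L$ if and only if $\omega_a\preceq^{8k+8}\omega_b$.
\end{proof}

\begin{corollary}
Unless $\mathrm P=\mathrm{PSPACE}$, some polynomial-time acyclic AGM operator for Horn logic over finite signatures does not arise by minimizing any polynomial-time computable integer ranking $\kappa(\K,\omega)$ of the worlds.
\end{corollary}

\subsection{An Unconditional Lower Bound}

An encoding in the style of K\&M treats the operator as a black box. The next theorem bounds all deterministic encodings of this kind, whatever their running time.

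\begin{theorem}\label{thm:query}
Suppose that $\R$ is not 2-projective, and let $n=8k+8$ with $k\ge3$. Consider a deterministic procedure that receives two worlds, may request revisions from an unknown acyclic AGM operator for $\B_n$, and accepts or rejects. Assume that, for every such operator, the accepted pairs form a total preorder representing it at $\K_0$. Then, for some operator and some input, the procedure requests at least $2^{k-1}-2$ revisions.
\end{theorem}
\begin{proof}
Suppose that $|Z_k|-3=2^{k-1}-3$ revisions always suffice. Fix distinct $a,b\in Z_k$ and run the procedure on $(\omega_a,\omega_b)$ with the operator $\circ_s$, choosing the values of $s$ as they are needed.

The chosen values will partition $Z_k$ into directed paths, initially singletons, with $a$ and $b$ on different paths. When a new value $s(z)$ is needed, $z$ is the last vertex of a path. We let $s(z)$ be the first vertex of another path that contains neither $a$ nor $b$. This is possible while at least four paths remain, and hence for $|Z_k|-3$ evaluations. Each revision needs at most one evaluation.

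At any time, we can complete $s$ to a terminating function by concatenating the remaining paths in an arbitrary order. So the procedure stops within the assumed bound. Now consider one completion with $a$ before $b$ and one with $b$ before $a$. The procedure gives the same answer for both operators, whereas~\eqref{eq:step} requires opposite answers.
\end{proof}

\subsection{A Matching Upper Bound}

\begin{theorem}\label{thm:upper}
Let $\R$ be arbitrary. Consider a family of acyclic AGM operators for the logics $\B_n$ such that $\omega\models\K\circ\G$ is decidable in polynomial space. Then the family has faithful preorder representations for which $\omega\preceq_\K\omega'$ is decidable in polynomial space.
\end{theorem}
\begin{proof}
Fix $\K$ and draw an arc from $\omega$ to $\omega'$ if $\omega\models\K\circ\hull(\omega,\omega')$. Let $r(\omega)$ count the worlds from which $\omega$ is reachable, including $\omega$ itself. Put $\omega\preceq_\K\omega'$ if $r(\omega)\le r(\omega')$. By Savitch's theorem, $r$ is computable in polynomial space.

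By Theorem~\ref{thm:frs}(b), some total preorder $\preceq^*$ represents $\circ$ at $\K$, and it contains every arc. Let $\omega\models\K\circ\G$ and $\omega'\models\G$. By~\eqref{eq:restrict} there is an arc from $\omega$ to $\omega'$, so $r(\omega)\le r(\omega')$. If $\omega'\not\models\K\circ\G$, then $\omega\prec^*\omega'$. In that case $\omega$ is not reachable from $\omega'$, and $r(\omega)<r(\omega')$.

Thus $\preceq_\K$ represents $\circ$ at $\K$. Faithfulness follows from (G4) and from (G2) applied to the empty base.
\end{proof}

Every efficient family satisfies the hypothesis. The family of Theorem~\ref{thm:pspace} therefore has a PSPACE-complete representation.

\section{Second Obstacle: Computability}\label{sec:comp}

We next consider finite bases over a countable signature. For $a\in\{0,1\}$, let $P_a$ be the set of $e\ge0$ such that the $e$-th Turing machine halts on input $e$ with output $a$. For $e\in P_0\cup P_1$, let $t(e)$ be its running time.

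A Turing degree is a \emph{PA degree} if it computes a set that contains $P_0$ and is disjoint from $P_1$. No such set is computable. The PA degrees are exactly the degrees that compute a member of every non-empty $\Pi^0_1$ class in $\{0,1\}^{\mathbb N}$; see~\cite[Chapter~2]{DH}.

\begin{theorem}\label{thm:pa}
The following hold for $\Bfin$.
\begin{enumerate}
\item[(a)] If $\R$ is not 2-projective, there is an efficient acyclic AGM operator such that, for every total preorder representing it at $\K_0$, the induced comparison of bases has PA degree.
\item[(b)] For arbitrary $\R$, let $\circ$ be a computable acyclic AGM operator. Every PA degree computes, uniformly in $\K$, the comparison of bases induced by some faithful preorder representation of $\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
We read worlds as infinite words of blocks. A \emph{guard} is a finite word of one of the forms
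\[
\one^e\,d\qquad\text{or}\qquad \one^e\,\zero\,d\,\one^t\,b,
\]
where $e,t\ge0$, the block $d$ is dirty, and $b\ne\one$. From the second form we exclude the words with $e\in P_0\cup P_1$ and $t=t(e)$.

No guard is a proper prefix of another. There are $O(\ell^2)$ guards of length at most $\ell$, and they can be listed in time polynomial in $\ell$. Since at most one $t$ is excluded for each $e$, every proper prefix of a guard extends to a guard by at most three further blocks.

A world is \emph{guarded} if it begins with a guard. The unguarded worlds are $\one\one\one\cdots$ and the members of the following classes, for $e\ge0$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $A_e^0$, the worlds beginning with $\one^e\zero\zero$;
\item $A_e^1$, the worlds beginning with $\one^e\zero\one$;
\item $C_e$, the unguarded worlds beginning with $\one^e\zero$ followed by a dirty block.
\end{itemize}
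We define a preorder $\le$. Guarded worlds are compared by their guards, first by length and then lexicographically. They lie strictly below all unguarded worlds. The worlds within each listed class are tied. For $e\in P_a$ we put $A_e^a<A_e^{1-a}<C_e$. No other distinct worlds are comparable.

We show how to compute $c(\G)$ as required by Lemma~\ref{lem:least}. Let $\G$ be consistent and let it mention only the first $\ell$ blocks.

\emph{The case that $\G$ has a guarded model.} Blocks after the first $\ell$ can be changed freely, so $\G$ has a model whose guard has length at most $\ell+3$. We find the first guard consistent with $\G$ and add the literals describing it.

\emph{The case that $\G$ has no guarded model.} No model begins with $\one^\ell$, since a dirty block could follow. If one model began with $\one^e\zero$ and another with $\one^{e+1}$, then applying $f$ would give a guarded model. So all models begin with $\one^e\zero$ for a single $e<\ell$. We find $e$, and the possible values of block $e+2$, by consistency tests. If $\Mod{\G}$ is contained in $A_e^0$ or in $A_e^1$, we let $c(\G)=\G$.

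Otherwise $\G$ has a model in $C_e$; if it has models in both $A_e^0$ and $A_e^1$, this follows by applying $f$. Keep the first $\max(\ell,e+2)$ blocks of a model in $C_e$ and continue with $\zero\zero\cdots$. The result is a model of $\G$ that begins with $\one^e\zero d\one^tb$ for some dirty $d$, some $t\le\ell$, and some $b\ne\one$. As it is unguarded, we have $e\in P_0\cup P_1$ and $t(e)\le\ell$. We can therefore find the $a$ with $e\in P_a$ in polynomial time. We add the literals describing $A_e^a$ if they are consistent with $\G$. Failing that, we add those describing $A_e^{1-a}$ if they are consistent with $\G$. Failing both, we add nothing.

Lemma~\ref{lem:least} now gives an efficient acyclic AGM operator $\circ$. Let the total preorder $\preceq$ represent it at $\K_0$. We identify $A_e^0$ and $A_e^1$ with the finite sets of literals describing them. Revising $\K_0$ by either of these bases returns that base, so each of them lies within one class of $\preceq$.

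For $e\in P_a$, let $T_e$ be the set of literals describing the prefix
\[
\one^e\,\zero\,{*}\,\one^{t(e)}\,\zero,
\]
where the block marked $*$ is unconstrained. This base has no guarded model, is inconsistent with $\K_0$, and has models in both $A_e^0$ and $A_e^1$. The models of $\K_0\circ T_e$ are its models in $A_e^a$, so $A_e^a\prec A_e^{1-a}$. Consequently, $\{e\mid A_e^0\preceq A_e^1\}$ contains $P_0$ and is disjoint from $P_1$.
\end{proof}

\begin{proof}[Proof of (b)]
Consider the families $(\preceq_\K)_\K$ of total preorders on the consistent bases that meet these conditions:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] if $\G\cup(\K\circ\Delta)$ is consistent, then $\G\preceq_\K\Delta$;
\item[(ii)] if $\G\cup(\K\circ\Delta)\not\models\K\circ\G$, then $\G\prec_\K\Delta$;
\item[(iii)] if $\K\equiv\K'$, then ${\preceq_\K}={\preceq_{\K'}}$.
\end{enumerate}
The premises are decidable, so these families form a $\Pi^0_1$ class. It is non-empty, because it contains the comparisons induced by a representation from Theorem~\ref{thm:frs}(b). Every PA degree therefore computes a member.

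Given a member and a base $\K$, we rank the worlds. A world satisfying some $\K\circ\Delta$ receives the rank of $\Delta$, which is well defined by (i). All other worlds form a new top class. For consistent $\G$, the models of $\K\circ\G$ have the rank of $\G$. By (ii), all other models of $\G$ have a strictly larger rank. We obtain a preorder representation that induces the given comparisons. It is faithful by (iii), (G4), and (G2).
\end{proof}

\section{Third Obstacle: The Axiom of Choice}\label{sec:choice}

With arbitrary bases, even the existence of a representing preorder depends on set theory. We use two published results.
\begin{itemize}
\item The Kuratowski--Ulam theorem~\cite[Theorem 8.41]{Kechris}, which holds in $\mathrm{ZF}+\mathrm{DC}$. A set with the Baire property in a product of two Polish spaces is comeagre if and only if comeagre many of its sections are comeagre.
\item Shelah's theorem~\cite{Shelah}. If ZF is consistent, then so is $\mathrm{ZF}+\mathrm{DC}$ together with the statement that every subset of $\{0,1\}^{\mathbb N}$ has the Baire property.
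\end{itemize}

\begin{theorem}\label{thm:choice}
Suppose that $\R$ is not 2-projective. There is an explicitly defined operator for $\Barb$ that is, provably in ZF, an acyclic AGM operator, and that no Borel total preorder represents at $\K_0$. If ZF is consistent, then $\mathrm{ZF}+\mathrm{DC}$ does not prove that any total preorder represents it at $\K_0$.
\end{theorem}
\begin{proof}
We orient the cube on $\mathbb N$ so that each bit prefers to agree with the next. That is, for neighbours $u,v$ that differ at position $i$, we let $u\to v$ if $u_i=u_{i+1}$.

Suppose there were a directed cycle, and let $i$ be the largest position changed on it. Bit $i+1$ is constant along the cycle, so bit $i$ can change in only one direction. This is impossible, so the orientation is acyclic. Let $\circ$ be the operator of Lemma~\ref{lem:cube}.

Take a total preorder representing $\circ$ at $\K_0$ and pull it back along the continuous map $u\mapsto\hat u$. This gives a total preorder $\preceq$ on $\{0,1\}^{\mathbb N}$ in which $u\to v$ implies $u\prec v$. We show in $\mathrm{ZF}+\mathrm{DC}$ that $\preceq$, as a set of pairs, lacks the Baire property. Both claims follow from this. So assume that $\preceq$, and hence $\prec$, has the Baire property.

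\emph{The case that $\prec$ is meagre.} Then its converse is meagre too, and the equivalence relation of $\preceq$ is comeagre. By Kuratowski--Ulam, some equivalence class is comeagre. Flipping the first bit is a homeomorphism, so this class contains two neighbours. But neighbours are strictly ordered.

\emph{The case that $\prec$ is not meagre.} Write $[\sigma]$ for the set of sequences beginning with the word $\sigma$. There are words $\sigma,\tau$ of the same length $n\ge1$ such that $\prec$ is comeagre in $[\sigma]\times[\tau]$.

Overwriting bit $i$ by bit $i+1$ either changes nothing or moves down in $\preceq$. Doing so for $i=1,\dots,2n-1$, in this order, shifts the first $2n$ bits one place to the left and duplicates the last of them. Let $\rho$ consist of $n$ copies of the last bit of $\tau$. Then $n$ such rounds carry out the map
\[
g\colon[\sigma\tau]\to[\tau\rho],\qquad g(\sigma\tau z)=\tau\rho z.
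\]
Thus $g$ is a homeomorphism onto an open subset of $[\tau]$, and $g(v)\preceq v$ for all $v\in[\sigma\tau]$.

By Kuratowski--Ulam, comeagre many $y\in[\tau]$ satisfy $u\prec y$ for comeagre many $u\in[\sigma]$. Hence comeagre many $v\in[\sigma\tau]$ satisfy $u\prec g(v)\preceq v$ for comeagre many $u\in[\sigma\tau]$. Applying Kuratowski--Ulam again, we find that $\prec$ is comeagre in $[\sigma\tau]\times[\sigma\tau]$. So is its converse. The two relations therefore intersect, which contradicts the asymmetry of $\prec$.
\end{proof}

In particular, choice cannot be removed from Theorem~\ref{thm:frs}(b), or replaced by dependent choice, even for Horn logic with countably many atoms and arbitrary bases. The theorem does not say that the full axiom of choice is needed.

\section{Loop-Free Logics}\label{sec:loop}

So far we have obtained transitivity from a condition on the operator. We now consider the other route offered by Theorem~\ref{thm:frs}, which is a condition on the logic.

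\subsection{Loop-Freeness and the Cost of Preorders}

The following two examples show that loop-freeness is neither necessary nor sufficient for the preorders of acyclic operators to be easy to obtain.

\begin{example}
Krom logic is covered by Theorem~\ref{thm:easy}, but it has a critical loop. Each pair of the worlds $100$, $010$, and $001$ is definable. Every Krom base satisfied by all three is also satisfied by their bitwise majority $000$, which is definable as well.
\end{example}

\begin{example}
Take the functions $s_k$ from the proof of Theorem~\ref{thm:pspace}. Let the worlds be the elements of $Z_k$ and one further world $*$. Let the bases, written as lists of their models, be the empty set, the singletons, and the pairs $\{u,s_k(u)\}$.

Since $s_k$ is a terminating function, these pairs form a forest. Condition (2) of Definition~\ref{def:loop} would give a cycle in this forest, so the logic is loop-free. Lemma~\ref{lem:least}, applied to reachability under $s_k$, gives a polynomial-time operator with $\{*\}\circ\{u,s_k(u)\}=\{u\}$. Every total preorder representing it at $\{*\}$ has $u\prec s_k(u)$. As before, every family of such preorders is PSPACE-hard.
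\end{example}

\subsection{Recognizing Loop-Free Logics}

Whether a base logic is loop-free depends only on its family of model sets. Conversely, every family of sets closed under intersection is such a family. We say that a finite base logic is \emph{explicitly listed} if it is given by its worlds and a list of all its model sets.

\begin{theorem}\label{thm:conp}
It is coNP-complete to decide whether an explicitly listed finite base logic is loop-free. Hardness holds even if one base is satisfied by all worlds and every other base has at most twelve models.
\end{theorem}

By Theorem~\ref{thm:frs}(c), the same holds for deciding whether all AGM operators of the logic have faithful preorder representations. Unless $\mathrm P=\mathrm{NP}$, no condition checkable in polynomial time can replace the criterion of FRS.

A graph is \emph{chordal} if it has no induced cycle of length at least four. The reduction needs a colouring of the chords of a cycle such that adding any non-empty set of colours makes the cycle chordal.

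Let $k\ge2$ and consider the cycle on $\mathbb Z_{2k}$. Each chord has the form $\{i,i+j\}$ with $2\le j\le k$, and we give it the \emph{colour} $i\bmod k$. For $j=k$ both ends give the same colour, so this is well defined. For $J\subseteq\mathbb Z_k$, let $G_J$ be the cycle together with all chords whose colour is in $J$.

\begin{lemma}[colouring]\label{lem:colour}
If $J\ne\emptyset$, then $G_J$ is chordal.
\end{lemma}
\begin{proof}
Call $i$ \emph{heavy} if $i\bmod k\in J$, and \emph{light} otherwise. A heavy vertex is adjacent to the next $k$ vertices. In particular, the heavy vertices form a clique.

Starting from a heavy vertex, go once around the cycle and delete the light vertices in turn. When a light vertex $j$ is reached, its predecessor is heavy or already deleted, and $j-k$ is light. Its remaining neighbours are therefore $j+1$ and the heavy vertices among $j-k+1,\dots,j-1$. These are pairwise adjacent, so $j$ lies on no induced cycle of length at least four in the remaining graph. At the end, a clique is left.
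\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conp}]
By Condition (2), a critical loop has length at most $|\Omega|$. The three conditions can be checked in polynomial time, so the problem is in coNP.

For hardness, take a CNF formula with non-empty clauses. By adding unused variables and repeating clauses, we may assume that it has variables $p_0,\dots,p_{k-1}$ and clauses $C_0,\dots,C_{2k-1}$, where $k\ge2$.

The worlds are the $2k$ propositional literals and the \emph{occurrences} $(i,\lambda)$ with $\lambda\in C_i$. A set of worlds is \emph{closed} if, whenever it contains distinct occurrences $(i,\lambda)$ and $(j,\mu)$,
\begin{itemize}\setlength{\itemsep}{0pt}
\item it contains $\lambda$ and $\mu$, and
\item if $\{i,j\}$ is a chord of colour $q$, it contains both $p_q$ and $\neg p_q$.
\end{itemize}
The model sets are $\Omega$ and all closed sets with at most twelve elements. This family is closed under intersection and can be listed in polynomial time. It includes the empty set and all singletons. The rules add only literals, so the closure of three worlds is the union of the closures of their pairs. It has at most $3+3+6=12$ elements and is thus a model set.

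We show that there is a critical loop if and only if the formula is satisfiable.

\emph{From assignments to loops.} Given a satisfying assignment, choose a true literal $\lambda_i$ in each $C_i$. Let $\G_i$ have the single model $(i,\lambda_i)$, let
\[
\Mod{\Delta_i}=\{(i,\lambda_i),\ (i+1,\lambda_{i+1}),\ \lambda_i,\ \lambda_{i+1}\},
\]
and let $\K$ be inconsistent. Conditions (1) and (2) hold, and all literals in $U$ are true. Since $2k\ge4$, any three indices include the ends of a chord. So a model set containing three of the chosen occurrences contains some $p_q$ together with $\neg p_q$. One of these is outside $U$, and its singleton establishes Condition (3).

\emph{From loops to assignments.} Given a critical loop, choose a model $\omega_i$ of each $\G_i$. These worlds are distinct. Let $G$ be the graph on them in which two worlds are adjacent if their closure is contained in $U$. By Condition (2), $G$ has a cycle through all its vertices. It has no triangle, because the closure of a triangle would be a model set inside $U$ that violates Condition (3). So $G$ is not chordal.

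A vertex of $G$ that is a literal would be adjacent to all the others and would lie on a triangle. Hence all vertices are occurrences. Each has a neighbour, so its literal lies in $U$.

Put $J=\{q\mid p_q,\neg p_q\in U\}$. Two vertices of $G$ are now adjacent exactly if their clause indices are equal or adjacent in $G_J$. Thus $G$ arises from an induced subgraph of $G_J$ by replacing vertices with cliques. This operation preserves chordality, so the induced subgraph is not chordal. By Lemma~\ref{lem:colour} we have $J=\emptyset$, and the induced subgraph must be the whole cycle. Therefore the literals in $U$ include no complementary pair and meet every clause.
\end{proof}

\section{Related Work}

Table~\ref{tab} summarizes our dichotomy. We are not aware of an earlier lower bound that applies to all preorders representing an efficient revision operator, or of an earlier complexity classification of loop-freeness.

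\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
setting&$\R$ 2-projective&$\R$ not 2-projective (worst case)\\
&(Krom, affine, full logic)&(Horn, dual Horn)\\ \midrule
$\B_n$, canonical relation&one revision&one revision\\
$\B_n$, total preorder&one revision&PSPACE-complete for efficient operators\\
$\Bfin$, total preorder on bases&three revisions&PA degree for computable operators\\
$\Barb$, total preorder&exists in ZF&existence unprovable in $\mathrm{ZF}+\mathrm{DC}$\\
\bottomrule
\end{tabular}
\caption{The cost of representing acyclic AGM operators. The unprovability statement assumes that ZF is consistent.}\label{tab}
\end{table}

\paragraph{Delgrande et al.\ \cite{DP,DPW} and Falakh et al.\ \cite{FRS}.}
These are the closest works. They obtain preorders by taking the transitive closure of directly revealed comparisons and extending it, a method that goes back to Richter~\cite{Richter}. Theorem~\ref{thm:upper} carries out this method in polynomial space, and our lower bounds show that no other method avoids the cost. Our first tier and our guards adapt an idea from the construction that FRS attach to a critical loop: a base that covers too much is answered by a model outside the configuration of interest. They use it to preserve a cycle. We use it to keep the direction of a path from being revealed.

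\paragraph{Yaggie and Tur\'an \cite{YT}.}
They show that the acyclic Horn revision operators cannot be characterized by finitely many postulates. That result concerns the description of the class. Ours concern the representations of a single operator known to belong to it.

\paragraph{Computation in belief change.}
Eiter and Gottlob~\cite{EG} classify the complexity of particular operators. Klumpp and Ribeiro~\cite{KR} exhibit uncomputable AGM contractions in non-finitary logics, and Sauerwald and Beierle~\cite{SB} show that iterated revision is Turing complete. In these results, the difficulty lies in carrying out the changes. Our operators are efficient, and the difficulty lies in representing them.

\paragraph{Oriented cubes and order extensions.}
Simulating space-bounded computations by paths in a cube is a known technique. It underlies the PSPACE-hardness of dominance in CP-nets~\cite{GLTW} and of acyclicity for unique sink orientations~\cite{GT}. Boutilier et al.~\cite{CP} show that hard dominance can coexist with an easy consistent ordering, which is why we force the comparison in both directions. The use of inseparable sets in Theorem~\ref{thm:pa} is standard; compare the treatment of acyclic relations in~\cite{CMS}. Borel partial orders without Borel linearizations are studied by Kanovei~\cite{Kanovei}, and Zame~\cite{Zame} proves related non-constructibility results for social preferences. Our category argument is of this kind. What we add is the realization of these phenomena by total revision operators in every constraint logic that is not 2-projective.

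\paragraph{Domains of choice.}
Loop-freeness is a relative of Caradonna's condition~\cite{Caradonna} on the families of choice sets for which the weak axiom of revealed preference implies rationalizability. The colour classes in Lemma~\ref{lem:colour} come from a known partition of the complete graph into double stars; see~\cite{BHRW}.

\section{Summary and Conclusion}

For logics given by a finite constraint language with constants over a finite domain, one algebraic condition decides whether the preorder representation theorem is effective. If the language is 2-projective, a bounded number of revisions determines each comparison. Otherwise, representing preorders can be PSPACE-hard over finite signatures, uncomputable with finite bases over a countable signature, and unavailable in $\mathrm{ZF}+\mathrm{DC}$ with arbitrary bases. The first two bounds are exact. Passing to loop-free logics does not remove the complexity obstacle, and recognizing such logics is coNP-complete even from an explicit listing.

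Our operators are built for these lower bounds and ignore the prior beliefs in case of conflict, as the postulates allow. We leave open whether natural additional postulates guarantee an efficient preorder. Under the AGM postulates and (Acyc) alone, the possibly non-transitive relations of FRS have a provable advantage: over finite signatures, one revision always suffices to evaluate them.

\end{document}
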